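# Polynomial-Time Self-Supervised Learning on Augmentation Graphs via Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

HaoChen, Wei, Gaidon and Ma (2021) showed that a good low-dimensional representation exists whenever the population augmentation graph has few clusters and augmentations preserve labels. To find it, they assume that a network can express the top eigenfunctions of this exponentially large graph and that a nonconvex loss can be minimized globally. We ask when a good representation can actually be computed.

We prove that it suffices to be able to undo one augmentation. Given such a denoiser and a black-box supervised learner, a polynomial-time algorithm with no labels makes linearly decodable every sufficiently invariant task that the learner could solve with labels. With $m$ clusters, $O(m/\epsilon)$ dimensions and labels give error $\epsilon$. With no assumption on the graph, the error is at most $\epsilon$ plus twice the minimax risk of learning invariant tasks. For masked Markov random fields the denoiser is itself learnable, which gives an end-to-end guarantee with no oracle.

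On a graph with $N$ vertices and higher-order spectral gap $\lambda$, the reduction tolerates label-changing probability $\alpha$ of order $\lambda/\log N$. We show that this threshold is optimal for black-box learners. With a supervised empirical risk minimizer, we pass the threshold and obtain error $O(\alpha/\lambda)+\epsilon$ by fitting random labels. This last result needs neither realizable eigenfunctions nor overlapping augmentations.

## 1 Introduction

Self-supervised learning produces features on which a linear classifier needs very few labels. HaoChen et al. (2021) explained this through the *population augmentation graph*, which joins two augmented datapoints when they can come from the same natural one. Suppose the graph has at most $m$ clusters, each with conductance $\rho$, and an augmentation obscures the label with probability $\alpha$. They prove that the minimizer of their spectral contrastive loss has linear probe error $\widetilde O(\alpha/\rho^2)$.

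This identifies a good representation but does not show that it can be found. The population graph is exponentially large, and a polynomial sample reveals almost none of its connectivity. The existing theory bridges the gap with three further conditions: the model class contains the top eigenfunctions, the empirical loss is minimized globally, and the spectrum has a gap at a prescribed place. The first condition is already restrictive. Under a standard cryptographic assumption it fails on a graph of four disjoint cliques whose label is the first input bit (Proposition 6.2).

Learning without labels should not be expected to be easier than learning with them. The natural question is therefore the following.

> If a task respects the augmentation graph and can be learned efficiently from many labels, can it be made linear efficiently, with no labels?

Our starting point is a side remark of HaoChen et al. (2021, Section 2). To interpret their assumption, they imagine a Markov chain that repeatedly moves to a positive partner of the current point. The chain plays no role in their algorithm or proofs, and a dataset of pairs does not let us run it. A *denoiser* does: guess a natural datapoint from the current view, and augment it again. They also observe that reconstructing one view from a nearby view is uninformative. We show that iterating the reconstruction is enough.

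Running the chain does not by itself solve the problem. Two walks in the same cluster need exponential time to meet, so we cannot compare datapoints by looking for collisions. Our main insight is that *a supervised learner can replace the collision test*. Walks from two points with different labels form a correctly labeled training set, although we do not know the labels. The learner must separate these two sets of walks. Its output is then useful on new datapoints, because a few anchor points have walk distributions close to those of almost the whole population.

Our contributions are as follows.

1. We reduce self-supervised learning to denoising and weak supervised learning in polynomial time, with the optimal order of labels (Theorem 3.6). The reduction also has a guarantee on every graph, with no expansion assumption (Theorem 3.7).
2. For masked Markov random fields and any efficiently PAC-learnable class of labels, we obtain an algorithm with no oracle (Theorem 3.9).
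3. With a supervised empirical risk minimizer, we recover the bound $\widetilde O(\alpha/\rho^2)+\epsilon$ for all $\alpha$, with no dependence on the size of the graph. Expansion and denoising accuracy need only hold against a restricted family of tests (Theorem 4.2).
4. We show that neither the denoiser nor the learner can be dropped, and that the range of $\alpha$ in the first result is optimal for black-box learners (Section 6).

## 2 Additional related works

**Theory of contrastive learning.** Saunshi et al. (2022) show that graph-based bounds can be vacuous when augmentations do not overlap. HaoChen and Ma (2023) respond by restricting expansion to the model class, which they assume can implement the clusters or approximate eigenfunctions. Johnson et al. (2023) and Zhai et al. (2024) study the optimality and estimation of the top eigenspace. Li and Neuman (2025) justify realizability for data on smooth manifolds. Oberman (2026) gives fast transductive rates when the graph on the sample is available. These guarantees concern loss minimizers or explicitly given graphs. To our knowledge, none gives a polynomial-time algorithm on the population graph for a general class of labels.

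**Co-training and self-training.** Efficient reductions are known when two views are independent given the label (Blum and Mitchell, 1998; Balcan and Blum, 2010). Under expansion, Balcan et al. (2005) need an initial predictor and learners with one-sided error, and Wei et al. (2021) analyze global minimizers.

**Random walks.** The noise-and-denoise chain is due to Bengio et al. (2013). The closest work to ours is Koehler et al. (2024). They show that under a $k$-th order spectral gap, chains started from $\widetilde O(k/\epsilon^2)$ datapoints together *sample* the data distribution. We borrow their use of data as starting points and their treatment of an inexact chain at stationarity. Our problem is to *classify* a fresh point, which can be hard even when sampling is trivial (Proposition 6.2). Sublinear clustering algorithms compare walks by collisions and take time at least about $\sqrt N$ (Czumaj et al., 2015; Gluch et al., 2021). Our proofs also use the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015), correlated sampling (Kleinberg and Tardos, 2002), and the determinant potential from linear bandits (Abbasi-Yadkori et al., 2011).

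**Empirical works.** Algorithm 1 resembles exemplar classification (Dosovitskiy et al., 2014) with generated views (Jahanian et al., 2022). Algorithm 2 is related to the finding that training on random labels with strong augmentation yields useful features (Anagnostidis et al., 2023).

## 3 Self-supervised learning with a denoiser

### 3.1 Augmentation graph, denoisers and learners

Let $\bar x$ be a random natural datapoint with label $y(\bar x)\in[r]$. A positive pair $(x,x^+)$ consists of two independent augmentations of $\bar x$. Let $\pi$ be the law of $x$. Its support $\mathcal X$ has size at most $N$, where $N\ge3$ and $\log N$ is comparable to the number of bits in an input. We write $\langle u,v\rangle=\mathbb E_\pi[uv]$ and $\|u\|^2=\langle u,u\rangle$.

The random walk on the augmentation graph is
$$P(x,x')=\Pr[x^+=x'\mid x].$$
It is self-adjoint and positive semidefinite. Its eigenvalues $1=\gamma_1\ge\gamma_2\ge\dots\ge0$ are those of the normalized adjacency matrix.

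**Assumption 3.1 (few clusters).** $\gamma_{k+1}\le1-\lambda$ for some $\lambda\in(0,1/2]$.

**Assumption 3.2 (recoverable labels).** Some $g:\mathcal X\to[r]$ satisfies $\Pr[g(x)\ne y(\bar x)]\le\alpha$.

HaoChen et al. (2021) make the second assumption, and assume that every partition into $m+1$ parts has a part of conductance at least $\rho$. By the higher-order Cheeger inequality (Louis and Makarychev, 2014, Proposition 1.2), this implies Assumption 3.1 with $k=2m+1$ and $\lambda=\Omega(\rho^2/\log(m+1))$. Note that Assumption 3.2 gives $\Pr[g(x)\ne g(x^+)]\le2\alpha$.

For a possibly randomized representation $f$ and a linear head $B$, let
$$\mathcal E(f,B)=\Pr\big[\arg\max_c\,(B^\top f(x))_c\ne y(\bar x)\big].$$
Voting over the augmentations of $\bar x$, as in HaoChen et al. (2021), at most doubles this error.

**Definition 3.3 (denoiser).** An *$\eta$-denoiser* is a sampler for a Markov kernel $\widehat P$ such that
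$$\mathbb E_{x\sim\pi}\,\mathrm{TV}\big(P(x,\cdot),\widehat P(x,\cdot)\big)\le\eta.$$

An approximate sampler for $\bar x$ given $x$, followed by an augmentation, is such a kernel. By Pinsker's inequality, excess reconstruction log-loss $2\eta^2$ suffices. The kernel need not be reversible and may leave $\mathcal X$. All hypotheses are defined on the ambient input space.

**Definition 3.4 (weak learner).** Let $\theta\in(0,1]$, $\nu\in(0,1/2]$ and $\Lambda\le\infty$. A learner draws samples from two distributions $q_0,q_1$ and, within a fixed time bound, returns a function $h$ with values in $[0,1]$. It is a *$(\theta,\nu,\Lambda)$-weak learner for $g$* if
$$|\mathbb E_{q_1}h-\mathbb E_{q_0}h|\ge\theta\quad\text{with probability at least }1/2$$
whenever there are distributions $p_0,p_1$, supported on two different classes of $g$, with $\mathrm{TV}(q_b,p_b)\le\nu$ and $\sum_xp_b(x)^2/\pi(x)\le\Lambda$ for $b=0,1$.

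The learner only has to tell subpopulations of different classes apart with some advantage. It may be improper, and on other inputs it may return anything. Ordinary noise-free learners qualify.

**Lemma 3.5.** Suppose the indicators $\mathbb 1[g=c]$ lie in a class with a realizable, distribution-free PAC learner that reaches error $1/8$ with probability $3/4$ from $s\ge2$ examples. Then $g$ has a $(1/2,\,1/(4s),\,\infty)$-weak learner.

*Proof.* Give the PAC learner examples $(x,b)$ with $b$ uniform and $x\sim q_b$. With probability at least $3/4$, these can be coupled to equal examples drawn using $p_b$. So with probability at least $1/2$, we have $\mathbb E_{p_1}h-\mathbb E_{p_0}h\ge3/4$. Passing to $q_0,q_1$ loses at most $2\nu\le1/4$. ∎

### 3.2 From random walks to linear features

For a walk length $T$, define the *cloud* $q_x=P^T(x,\cdot)$ and its simulation $\hat q_x=\widehat P^T(x,\cdot)$.

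**Algorithm 1** (parameters $K\ge2$, $T$, $\epsilon$).

1. Draw $K$ natural datapoints $\bar z_i$ and one augmentation $z_i$ of each. Call the $z_i$ *anchors*.
2. For every $i<j$, run the learner $\lceil\log_2(4K^2/\epsilon)\rceil$ times on $(\hat q_{z_i},\hat q_{z_j})$. Let $h_1,\dots,h_L$ be all the outputs.
3. Define the *profile* $\Phi(x)=(\mathbb E_{\hat q_x}h_l)_{l\le L}$. Let $\widetilde\Phi(x)$ be its estimate from $\lceil128\theta^{-2}\log(16L(K+1)/\epsilon)\rceil$ walks. Output the representation
$$f_i(x)=\mathbb 1\big[\|\widetilde\Phi(x)-\widetilde\Phi(z_i)\|_\infty\le\theta/2\big],\qquad i=1,\dots,K.$$

The algorithm uses no labels. When a downstream task arrives, we label the $K$ anchors and use the head $B_{ic}=\mathbb 1[y(\bar z_i)=c]$. Training and evaluation take time polynomial in $K$, $T$, $1/\theta$, $\log(1/\epsilon)$ and the costs of the two subroutines.

### 3.3 Theoretical guarantees

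**Theorem 3.6 (main theorem).** Suppose Assumption 3.1 holds and an $\eta$-denoiser is given. For $\epsilon\in(0,1)$, run Algorithm 1 with a suitable
$$T=O\!\left(\frac{\log N\cdot\log(k+1)}{\lambda\,\theta^2\epsilon}\right).$$
Consider any task satisfying Assumption 3.2 for which the learner is $(\theta,\nu,\Lambda)$-weak, with $\Lambda\ge16K(k+1)/\epsilon$. Then
$$\mathbb E\,\mathcal E(f,B)\le\frac{3k}{K}+\epsilon+\frac{32KT(\alpha+\eta)}{\min(\nu,\theta)}.$$

One representation serves all such tasks. The last term is small once $\alpha$ and $\eta$ are below an inverse polynomial. This includes the regime that HaoChen et al. (2021) regard as typical, in which $\rho$ is inverse polynomial and $\alpha$ is exponentially small.

The number of labels does not depend on the input dimension or on the learner's sample complexity. The order $k/K$ is unavoidable already for $k$ disjoint cliques, by the standard lower bound for $k$ shattered points. Nothing is assumed about the eigenfunctions, the sizes of the clusters, or the gaps among $\gamma_1,\dots,\gamma_{k+1}$.

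Assumption 3.1 is fragile, since $k+1$ isolated datapoints of negligible mass violate it. The algorithm does not need it. Let $\mathrm{OPT}_K(\beta)$ be the minimax expected error for learning, from $K$ random labeled points, the class of all $g':\mathcal X\to\{0,1\}$ with $\Pr[g'(x)\ne g'(x^+)]\le\beta$. The minimum is over all learners, including those with unlimited time and full knowledge of the graph.

**Theorem 3.7 (every graph).** Fix any augmentation graph, an $\eta$-denoiser, and $\beta,\epsilon\in(0,1)$. Run Algorithm 1 with a suitable $T=O\big(K\log^2N/(\beta^2\theta^2\epsilon^3)\big)$. For every task satisfying Assumption 3.2 for which the learner is $(\theta,\nu,\infty)$-weak,
$$\mathbb E\,\mathcal E(f,B)\le2\,\mathrm{OPT}_K(\beta)+\epsilon+\frac{32KT(\alpha+\eta)}{\min(\nu,\theta)}.$$

So if invariance alone makes $K$ labels sufficient for some method, then $K$ labels suffice for a linear probe on efficiently computed features. The price is that the task must be efficiently learnable, with $\alpha$ polynomially smaller than $\beta$.

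### 3.4 Provable instantiation to masked Markov random fields

**Example 3.8.** Natural data lie in $\Sigma^d$. An augmentation masks a random set $S$ of at most $b$ coordinates, chosen independently of $\bar x$ by a known efficient procedure. For each $S$ there is an unknown set $\partial S$ of at most $\Delta$ other coordinates such that, given $\bar x_{\partial S}$, the block $\bar x_S$ is independent of the remaining coordinates. We treat $|\Sigma|$, $b$ and $\Delta$ as constants.

This covers every Gibbs distribution on an unknown graph of bounded degree, at any temperature and with hard constraints allowed. The two views agree in all but $2b$ coordinates, so they are far from conditionally independent.

**Theorem 3.9 (end-to-end guarantee).** In Example 3.8, suppose Assumptions 3.1 and 3.2 hold. Suppose the indicators $\mathbb 1[g=c]$ lie in a class that is PAC learnable in $\mathrm{poly}(d)$ time. Then a representation of dimension $K=\lceil6k/\epsilon\rceil$ can be computed from unlabeled data with $\mathrm{poly}(d,k,1/\lambda,1/\epsilon)$ time and samples. Given $K$ labels, its linear probe has expected error at most
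$$\epsilon+\alpha\cdot\mathrm{poly}(d,k,1/\lambda,1/\epsilon).$$

The theorem applies, for instance, to halfspaces without a margin, constant-degree polynomial threshold functions, decision lists and parities. The proofs for this section are in Appendix A.

## 4 Guarantees independent of the graph size

Theorem 3.6 pays a factor $\log N$ that is absent from the bound of HaoChen et al. (2021). Section 6 shows that this is necessary for arbitrary learners. We now remove the factor for learners of bounded capacity, and weaken the other assumptions at the same time.

Let $\mathcal H$ be a finite class of $[0,1]$-valued functions, such as networks of bounded size and precision. Let $R=\log(20|\mathcal H|)$. An *ERM oracle* takes points $x_i$ and real weights $w_i$ and returns a maximizer of $\sum_iw_ih(x_i)$ over $\mathcal H$. This is weighted binary classification. For a large absolute constant $C$, set
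$$t=\lceil2/\lambda\rceil,\quad J=\lceil C\log(krR/\epsilon)\rceil,\quad T=tJ,\quad L=30kJ,\quad\zeta=e^{-2J}.$$
Given a sampler for a kernel $\widehat P$, let $\mathcal U=\{\widehat P^sh:h\in\mathcal H,\ 0\le s\le4T\}$.

**Assumption 4.1 (denoising and expansion against $\mathcal U$).**

(a) For all $u,v\in\mathcal U$, we have $|\langle u,Pv\rangle-\langle u,\widehat Pv\rangle|\le\eta$.

(b) For all $u_1,\dots,u_L\in\mathcal U$, the matrix $\big(\langle u_i,Pu_j\rangle-(1-\lambda)\langle u_i,u_j\rangle\big)_{ij}$ has at most $k$ eigenvalues larger than $L\eta$. Here $\lambda\in(0,1/2]$.

Part (a) says that tests $u(x)v(x^+)$ cannot tell real pairs from generated ones. It holds for any $\eta$-denoiser. Part (b) follows from Assumption 3.1 by the Courant–Fischer theorem.

Assumption 4.1 is much weaker than those conditions. Replace the population by $O((R+\log T)/\eta^2)$ random natural datapoints. By Hoeffding's inequality, with high probability every inner product above moves by at most $\eta$, so the assumption still holds with $3\eta$. Yet in the new population, no two datapoints need share an augmentation.

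**Algorithm 2.**

1. Draw $z_1,\dots,z_n\sim\pi$ and run $n$ walks of length $T$ from each. For $h\in\mathcal H$, let $a(h)\in\mathbb R^n$ have as its $i$-th entry $n^{-1/2}$ times the mean of $h$ over the endpoints from $z_i$. Set $M=30L\zeta I$.
2. For $j=1,\dots,L$: draw $\xi\sim\mathcal N(0,M^{-1})$, find $h_j\in\arg\max_h|\xi^\top a(h)|$, and add $a(h_j)a(h_j)^\top$ to $M$.
3. Let $\psi(z)=\Pr[\mathrm{Bin}(J,z^2)\ge J/2]$, a polynomial of degree $2J$. Estimate the features $F=(\psi(\widehat P^t)h_j)_{j\le L}$ by walks, and output their top $k$ uncentered principal components.

Each round of step 2 makes two ERM calls, in which all endpoints from $z_i$ share the random label $\pm\xi_i$.

**Theorem 4.2 (learning from random labels).** There is an absolute constant $C'$ such that the following holds. Suppose Assumption 4.1 holds with $\eta\le\lambda^2(\epsilon/(krR))^{C'}$. Algorithm 2 makes $O(k\log(krR/\epsilon))$ ERM calls and uses $\mathrm{poly}(k,r,R,1/\lambda,1/\epsilon)$ samples, denoiser calls and other operations. With probability at least $1-\epsilon$, its $k$-dimensional output satisfies
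$$\min_B\mathcal E(f,B)\le\frac{200\,\alpha}{\lambda}+\epsilon$$
simultaneously for all tasks that satisfy Assumption 3.2 with every $\mathbb 1[g=c]\in\mathcal H$.

Under the conductance assumption this is $O(\alpha\log(m+1)/\rho^2)+\epsilon$ in dimension $2m+1$. That is the bound that HaoChen et al. (2021) prove for the exact population minimizer. Here only the label has to be expressible, and no contrastive loss is optimized. The proof is in Appendix B.

## 5 Analysis framework and proof sketch

**Clouds have a small cover.** After $\log N/\lambda$ steps, a walk retains at most $\log(k+1)$ nats of information about its start. This information decreases with time, so eventually it is lost very slowly. The rate of loss is an expected KL divergence between the clouds of two points on the same walk. Hence such points have nearly equal clouds. A second-moment bound shows that a typical point is related in this way to about a $1/k$ fraction of the population. So $K$ random anchors cover all but $O(k/K)$ of the clouds.

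**Profiles separate the classes.** Suppose the cloud of $x$ is close to that of $z_i$. Then the two profiles are close, whatever the learner returned. If $z_j$ has another label, some hypothesis separates the profiles of $z_i$ and $z_j$, and therefore those of $x$ and $z_j$. Thus $f_i(x)=1$ and $f_j(x)=0$. We never need to know which calls to the learner were meaningful.

**Random labels find slow directions.** Algorithm 2 uses walks that are too short to mix. They still push all of $\mathcal H$ very close to a $k$-dimensional subspace. Fitting Gaussian labels finds a hypothesis whose unexplained part is within a factor $O(\sqrt R)$ of the largest. A determinant argument shows that this can make progress for only $O(kJ)$ rounds. The filter $\psi$ then removes the fast components and preserves the label. Since $\widehat P$ need not be self-adjoint, we replace the spectral theorem with sum-of-squares identities that use only the tests in Assumption 4.1.

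## 6 Lower bounds

A *black-box algorithm* may draw natural datapoints, augment them, sample exactly from the posterior of $\bar x$ given any $x$, and run the learner on samples of its choice. A learner call costs its number of samples, and every other call costs one. The algorithm must predict the label of a fresh augmented point, in any way it likes.

**Theorem 6.1.** There are absolute constants $c,C>0$ such that the following holds for infinitely many $N$, all $\lambda\in(0,c]$, all $\alpha\in[0,1/2]$, and all integers $s$ with $\log_2N\le s\le N^{1/50}$. There is a distribution over binary tasks satisfying Assumptions 3.1 and 3.2 with $k=2$. Each comes with a $(1/2,\,1/100,\,N^{1/20})$-weak learner that uses $2s$ samples. Every black-box algorithm with cost at most $N^{1/10}$ and at most $s/10$ random labeled examples has expected error at least $1/2-o(1)$ in each of these cases:

(i) $\alpha\ge C\lambda/\log N$;

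(ii) it does not use the posterior sampler, even if $\alpha=0$.

On the same instances, Theorem 3.6 gives error $0.01$ from $O(1)$ labels when $\alpha\le c'\lambda/\log N$, for a constant $c'>0$. So the threshold $\lambda/\log N$ is sharp up to a constant. At this threshold the top eigenfunctions still have error $O(\alpha/\lambda)=o(1)$. A good representation exists, but black-box supervised learning cannot reach it. The proof is in Appendix C.

**Proposition 6.2.** Assume that polynomial-size circuits cannot decide quadratic residuosity, among units of Jacobi symbol $1$ modulo a random product of two primes, with non-negligible advantage (Goldwasser and Micali, 1984). Then there are augmentation graphs consisting of four disjoint cliques, with exact polynomial-time denoisers, such that:

1. in every dimension at least $4$, no minimizer of the spectral contrastive loss has polynomial-size circuits;
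2. one balanced task with $\alpha=0$ is the first input bit, and Theorem 3.6 applies to it;
3. another balanced task with $\alpha=0$ cannot be predicted with non-negligible advantage by polynomial-size circuits.

*Proof.* Let a natural datapoint be a uniform pair $(b,u)$, where $b$ is a bit and $u$ has Jacobi symbol $1$. An augmentation multiplies $u$ by the square of a uniform unit. The graph has four equal cliques, indexed by $b$ and by the residuosity of $u$. One augmentation is an exact step of $P$.

The normalized adjacency matrix has rank four. By Lemma 3.2 of HaoChen et al. (2021), every minimizer therefore satisfies $f(x)^\top f(x')=4\cdot\mathbb 1[x,x'\text{ lie in the same clique}]$. Comparing $f(0,u)$ with $f(0,1)$ decides residuosity. The two tasks are $b$ and residuosity. ∎

The second item shows that our guarantee holds where the expressivity assumption fails. The third shows that a denoiser without a learner is not enough.

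## 7 Conclusion

On an augmentation graph, the ability to undo one augmentation closes the computational gap between self-supervised and supervised learning of sufficiently invariant tasks. For masked Markov random fields this gives a complete polynomial-time algorithm.

For general data our results are reductions, and they require the denoiser to be accurate to an inverse polynomial. Theorem 4.2 also assumes an ERM oracle. We have not optimized the polynomials, and we make no claim about gradient descent on a contrastive loss. A natural next question is whether real positive pairs can correct a denoiser with constant error.

## Appendix A: Proofs for Section 3

For any power $Q$ of $P$, reversibility gives
$$\mathbb E_{x\sim\pi}\sum_z\frac{Q(x,z)^2}{\pi(z)}=\sum_{x,z}Q(x,z)Q(z,x)=\operatorname{tr}Q^2.\tag{1}$$
For independent $x,z_1,\dots,z_K\sim\pi$, define the *uncovered mass*
$$U=\Pr\big[\mathrm{TV}(q_x,q_{z_i})>\theta/8\text{ for all }i\big].$$

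### A.1 Reduction to the uncovered mass

**Lemma A.1.** Let $\omega=\min(\nu,\theta)$. Algorithm 1 satisfies
$$\mathbb E\,\mathcal E(f,B)\le U+\frac\epsilon4+\frac{32KT(\alpha+\eta)}{\omega}+\frac{4K\operatorname{tr}P^{2T}}{\Lambda}.$$

*Proof.* Let $v$ be an anchor or the test point, and let $\bar v$ be its natural datapoint. The true walk from $v$ is stationary, so each step changes $g$ with probability at most $2\alpha$. Coupling the true and simulated walks until they first disagree gives $\mathbb E\,\mathrm{TV}(q_v,\hat q_v)\le T\eta$. By Markov's inequality, the conditions
$$g(v)=y(\bar v),\qquad q_v\big(g\ne g(v)\big)\le\nu/2,\qquad\mathrm{TV}(q_v,\hat q_v)\le\omega/16\tag{2}$$
fail with total probability at most $\alpha+4T\alpha/\nu+16T\eta/\omega\le16T(\alpha+\eta)/\omega$. There are $K+1\le2K$ such points. By (1), each anchor satisfies $\sum_xq_v(x)^2/\pi(x)\le\Lambda/4$ except with probability $4\operatorname{tr}P^{2T}/\Lambda$. Assume all these conditions hold.

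For an anchor $v$, let $p_v$ be $q_v$ conditioned on $g=g(v)$. Then $\mathrm{TV}(\hat q_v,p_v)\le\nu$. Also $p_v\le2q_v$, so $\sum_xp_v(x)^2/\pi(x)\le\Lambda$. Hence the learner's promise holds for every pair of anchors with different labels. Except with probability $\epsilon/8$, every such pair has a successful run, and therefore
$$\|\Phi(z_i)-\Phi(z_j)\|_\infty\ge\theta.\tag{3}$$
By Hoeffding's inequality, except with probability $\epsilon/8$, all $K+1$ estimated profiles are accurate to $\theta/16$.

Now suppose the test point $x$ has $\mathrm{TV}(q_x,q_{z_i})\le\theta/8$. Then $g(z_i)=g(x)$, since otherwise (2) would make this distance at least $1-\nu$. Moreover $\mathrm{TV}(\hat q_x,\hat q_{z_i})\le\theta/4$, so $\|\Phi(x)-\Phi(z_i)\|_\infty\le\theta/4$. The estimated distance is at most $3\theta/8$, and $f_i(x)=1$.

If $g(z_j)\ne g(x)$, then (3) gives $\|\Phi(x)-\Phi(z_j)\|_\infty\ge3\theta/4$. The estimated distance is at least $5\theta/8$, and $f_j(x)=0$. So the correct class has a positive score and every other class has score zero. ∎

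### A.2 An entropy bound

**Lemma A.2.** Let $Q$ be a power of $P$, and let $X_0,X_1,\dots$ be the stationary $Q$-chain. For $j\ge1$,
$$D_j:=H(X_{j+1}\mid X_0)-H(X_{j+1}\mid X_1)\le\frac Ij,\qquad\text{where }I=\min(\log N,\log\operatorname{tr}Q^2).$$
Consequently,
$$\Pr\big[\mathrm{TV}\big(Q^{j+1}(X_0,\cdot),Q^j(X_1,\cdot)\big)>\theta/16\big]\le\frac{128I}{\theta^2j}.\tag{4}$$

*Proof.* By the Markov property, $D_j=\mathbb E\,\mathrm{KL}\big(Q^j(X_1,\cdot)\,\|\,Q^{j+1}(X_0,\cdot)\big)$. This is nonincreasing in $j$ by data processing. By stationarity, $D_j=H(X_{j+1}\mid X_0)-H(X_j\mid X_0)$. Telescoping gives
$$jD_j\le H(X_1)-H(X_1\mid X_0)=\mathbb E\log\frac{Q(X_0,X_1)}{\pi(X_1)}.$$
This is at most $\log N$. By Jensen's inequality and (1), it is also at most $\log\operatorname{tr}Q^2$. Pinsker's inequality bounds the expected squared distance in (4) by $I/(2j)$, and Markov's inequality finishes the proof. ∎

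### A.3 Proof of Theorem 3.6

Let
$$T_0=\lceil\log N/\lambda\rceil,\qquad Q=P^{T_0},\qquad j=\lceil2048\log(k+1)/(\theta^2\epsilon)\rceil,\qquad T=(j+1)T_0.$$
Then $\operatorname{tr}Q^2\le k+Ne^{-2\lambda T_0}\le k+1$. The same bound holds for higher powers.

Let $x,u,z$ be consecutive states of the stationary $Q$-chain. By reversibility, both $(x,u)$ and $(z,u)$ are distributed as $(X_0,X_1)$. Applying (4) twice gives
$$\Pr[\mathrm{TV}(q_x,q_z)>\theta/8]\le\epsilon/8.$$
Let $A_x=\{z:\mathrm{TV}(q_x,q_z)\le\theta/8\}$. By Markov's inequality, $Q^2(x,A_x)\ge1/2$ for all $x$ outside a set of mass $\epsilon/4$.

Let $\chi(x)=\sum_zQ^2(x,z)^2/\pi(z)$. For such $x$, Cauchy–Schwarz gives $\pi(A_x)\ge1/(4\chi(x))$. So the probability that no anchor lies in $A_x$ is at most
$$e^{-K/(4\chi(x))}\le\frac{4\chi(x)}{eK}.$$
By (1), $\mathbb E\chi=\operatorname{tr}Q^4\le k+1$. Hence
$$U\le\frac{4(k+1)}{eK}+\frac\epsilon4\le\frac{3k}K+\frac\epsilon4.$$
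The last term of Lemma A.1 is at most $\epsilon/4$, which proves the theorem. ∎

### A.4 Proof of Theorem 3.7

Let
$$T_0=\lceil32\log N/(\beta\epsilon)^2\rceil,\qquad Q=P^{T_0},\qquad j=\lceil512(K+1)\log N/(\theta^2\epsilon)\rceil,\qquad T=(j+1)T_0.$$

*Positive pairs have similar walks.* Draw $\bar x,x,x^+$ as usual and $u\sim Q(x,\cdot)$. Let $\bar q$ be the law of $u$ given $\bar x$. Since $x^+,\bar x,x,u$ is a Markov chain,
$$\mathbb E\,\mathrm{KL}(Q(x,\cdot)\,\|\,\bar q)=H(u\mid\bar x)-H(u\mid x)\le H(u\mid x^+)-H(u\mid x)\le\frac{\log N}{T_0}.$$
The last step is Lemma A.2 for the $P$-chain. By symmetry, Pinsker's inequality and the triangle inequality,
$$\mathbb E\,\mathrm{TV}\big(Q(x,\cdot),Q(x^+,\cdot)\big)\le\sqrt{2\log N/T_0}\le\beta\epsilon/4.$$

*A random invariant task.* Draw an infinite sequence of independent uniform pairs $(u_n,t_n)\in\mathcal X\times[0,1]$. Let $\phi(x)$ be the first $u_n$ with $t_n\le Q(x,u_n)$. Then $\phi(x)\sim Q(x,\cdot)$. If $Q(x,\cdot)$ and $Q(x',\cdot)$ are at distance $\delta$, the first pair accepted by either point is accepted by both with probability $(1-\delta)/(1+\delta)$. So $\Pr[\phi(x)\ne\phi(x')]\le2\delta$.

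Give each $u\in\mathcal X$ an independent uniform bit, and let $g'(x)$ be the bit of $\phi(x)$. The expectation of $\Pr[g'(x)\ne g'(x^+)]$ is at most $\beta\epsilon/4$. So $g'$ belongs to the class defining $\mathrm{OPT}_K(\beta)$ with probability at least $1-\epsilon/4$.

If $\phi(x)\notin\{\phi(z_1),\dots,\phi(z_K)\}$, then $g'(x)$ is a uniform bit independent of the training labels. Therefore
$$\tfrac12\Pr\big[\phi(x)\ne\phi(z_i)\text{ for all }i\big]\le\mathrm{OPT}_K(\beta)+\epsilon/4.$$

*Conclusion.* By (4), except with probability $\epsilon/4$, every $v\in\{x,z_1,\dots,z_K\}$ has $\mathrm{TV}(q_v,Q^j(\phi(v),\cdot))\le\theta/16$. In that case $\phi(x)=\phi(z_i)$ implies $\mathrm{TV}(q_x,q_{z_i})\le\theta/8$. Thus $U\le2\,\mathrm{OPT}_K(\beta)+3\epsilon/4$. Apply Lemma A.1 with $\Lambda=\infty$. ∎

### A.5 Proof of Theorem 3.9

We first learn a denoiser from $n$ natural datapoints. Fix a mask $S$. For each of the at most $(d+1)^\Delta$ candidates for $\partial S$, predict the blocks $\bar x_S$ sequentially by Laplace's add-one rule, separately for each value of the candidate coordinates.

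On an alphabet of size $a$, this rule gives any sequence of length at most $n$ at least $(n+1)^{-a}$ times its probability under any i.i.d. law. So the uniform Bayesian mixture over the candidates has cumulative log-loss exceeding that of the true conditional law by at most
$$\Gamma=\Delta\log(d+1)+|\Sigma|^{b+\Delta}\log(n+1).$$
By the chain rule, its predictor at a uniformly random time has expected KL error at most $\Gamma/n$.

Do this for every $S$, in time $\mathrm{poly}(n,d)$. Filling in the mask and masking again gives an $\eta$-denoiser with $\mathbb E\eta\le\sqrt{\Gamma/(2n)}$.

Now apply Theorem 3.6 to fresh anchors, with $N=(|\Sigma|+1)^d$, accuracy $\epsilon/4$, and the learner of Lemma 3.5. The first two terms of the bound sum to at most $3\epsilon/4$. The coefficient of $\alpha+\eta$ is polynomial, so a polynomial $n$ makes the contribution of $\mathbb E\eta$ at most $\epsilon/4$. ∎

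## Appendix B: Proof of Theorem 4.2

Write $Y=\widehat P^t$, $\delta=e^{-J/4}$ and $\mathcal D(h)=\langle h,(I-P)h\rangle$. A linear combination has *weight* at most $W$ if the squared $\ell_1$ norm of its coefficients is at most $W$. By taking $C'$ large, we may assume $\eta\le\lambda^22^{-C_1J}$ for any fixed absolute constant $C_1$.

### B.1 Approximate spectral theory

Let $u$ be a combination of weight at most $W$ of functions $\widehat P^sh$ with $s<4T$. By Assumption 4.1(a),
$$\|\widehat Pu\|^2\le\langle\widehat Pu,Pu\rangle+W\eta\le\tfrac12\|\widehat Pu\|^2+\tfrac12\|Pu\|^2+W\eta.$$
Since $0\preceq P\preceq I$, this gives
$$\|\widehat Pu\|^2\le\langle u,Pu\rangle+2W\eta\le\|u\|^2+2W\eta.\tag{5}$$

Let $v$ be a combination of weight at most $W$ of members of $\mathcal H$. Put $v_s=\widehat P^sv$ and $e_s=\|v_s\|^2$. Assumption 4.1(a) and the self-adjointness of $P$ give
$$|\langle v_{s+1},v_{s'}\rangle-\langle v_s,v_{s'+1}\rangle|\le2W\eta\qquad(s,s'\le4T).\tag{6}$$
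For $\tau\in(0,1]$, let $d_s=e_{s+1}-\tau e_s$. Expanding $\|\tau v_{s-1}-v_{s+1}\|^2\ge0$ and using (6) yields
$$\tau d_{s-1}\le d_s+4W\eta\qquad(1\le s\le T).\tag{7}$$

**Lemma B.1.** For $h\in\mathcal H$, we have $\|h\|^2-\|Yh\|^2\le2t\,\mathcal D(h)+4t^2\eta$.

*Proof.* Take $v=h$ and $\tau=1$ in (7). Then $d_s\ge d_0-4s\eta$, and summing gives $e_0-e_t\le t(e_0-e_1)+2t^2\eta$. Also $e_0-e_1\le2\langle h,h-\widehat Ph\rangle\le2\mathcal D(h)+2\eta$. ∎

**Lemma B.2.** For any $h_1,\dots,h_L\in\mathcal H$, there is a subspace $E\subseteq\mathbb R^L$ of codimension at most $k$ such that $\|\widehat P^T\sum_jb_jh_j\|^2\le2L\zeta$ for all unit vectors $b\in E$.

*Proof.* Apply Assumption 4.1(b) to $u_j=\widehat P^Th_j$. Let $E$ be spanned by the eigenvectors with eigenvalue at most $L\eta$. For a unit $b\in E$, take $v=\sum_jb_jh_j$, $W=L$ and $\tau=1-\lambda\ge1/2$.

Then $\langle v_T,Pv_T\rangle\le\tau e_T+L\eta$, so (5) gives $d_T\le3L\eta$. Iterating (7) gives $\tau^{T-s}d_s\le7TL\eta$ for $s<T$. Hence
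$$e_T=\tau^Te_0+\sum_{s<T}\tau^{T-1-s}d_s\le Le^{-2J}+14T^2L\eta\le2L\zeta.\qquad∎$$

**Lemma B.3.** If $v$ is a combination of weight at most $W$ of members of $\mathcal H$, then
$$\|\psi(Y)v\|^2\le4^J\|\widehat P^Tv\|^2+2W\delta,\tag{8}$$
$$\|v-\psi(Y)v\|^2\le4\big(\|v\|^2-\|Yv\|^2\big)+2W\delta.\tag{9}$$

*Proof.* The coefficients of $\psi$ have $\ell_1$ norm at most $3^J$. By Hoeffding's inequality, $\psi(z)^2\le\delta$ when $z^2\le1/4$, and $(1-\psi(z))^2\le\delta$ when $3/4\le z^2\le1$. Therefore the even polynomials
$$\delta+4^Jz^{2J}-\psi(z)^2\qquad\text{and}\qquad\delta+4-4z^2-(1-\psi(z))^2$$
are nonnegative on $[-1,1]$. Write either one, as displayed, in the form $G=\sum_ic_ip_i^2$ with $\deg p_i\le2J$. Since $\|v\|^2\le W$, it suffices to show that $\sum_ic_i\|p_i(Y)v\|^2\ge-W\delta$.

Lukács's theorem (Szegő, 1975, Theorem 1.21.1) states that a polynomial of degree $2n$ that is nonnegative on $[-1,1]$ equals $A^2+(1-z^2)A'^2$ for real polynomials $A,A'$ of degrees at most $n$ and $n-1$. Apply it to $G$. Since $G\le2^{O(J)}$ on $[-1,1]$, both $A$ and $A'$ are bounded by $2^{O(J)}$ on $[-1/2,1/2]$. Expanding in the Chebyshev polynomials of that interval shows that their coefficients have $\ell_1$ norm $2^{O(J)}$.

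By (6), $|\langle Y^iv,Y^{i'}v\rangle-\langle v,Y^{i+i'}v\rangle|\le4TW\eta$ for $i,i'\le2J$. So for each polynomial $p$ among $p_i$, $A$, $A'$ and $zA'$,
$$\|p(Y)v\|^2=\langle v,p^2(Y)v\rangle\pm2^{O(J)}tW\eta.$$
The main term is linear in $p^2$. Comparing the two expressions for $G$ gives
$$\sum_ic_i\|p_i(Y)v\|^2\ge\|A(Y)v\|^2+\|A'(Y)v\|^2-\|YA'(Y)v\|^2-2^{O(J)}tW\eta.$$
Applying (5) $t$ times shows that the right side is at least $-2^{O(J)}tW\eta\ge-W\delta$. ∎

### B.2 Random labels find a spanning set

Take $n=O(\zeta^{-2}(R+\log(1/\epsilon)))$. The product $a(h)^\top a(h')$ is an average of $n$ independent variables in $[0,1]$. Their mean is within $1/n$ of $\langle\widehat P^Th,\widehat P^Th'\rangle$. So with probability at least $1-\epsilon/3$,
$$\big|a(h)^\top a(h')-\langle\widehat P^Th,\widehat P^Th'\rangle\big|\le\zeta\qquad\text{for all }h,h'\in\mathcal H.\tag{10}$$

**Lemma B.4.** Given (10), with probability at least $1-\epsilon/3$, every $h\in\mathcal H$ has a vector $b\in\mathbb R^L$ with
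$$\|b\|_2^2\le8R\qquad\text{and}\qquad\Big\|\widehat P^T\Big(h-\sum_jb_jh_j\Big)\Big\|^2\le258RL\zeta.$$

*Proof.* In each round let $\sigma(h)^2=a(h)^\top M^{-1}a(h)$ and $\sigma_*=\max_h\sigma(h)$. The value $\sigma_*$ never increases from one round to the next.

The variable $\xi^\top a(h)$ is a centered Gaussian with variance $\sigma(h)^2$. With probability at least $0.6$, we have $\max_h|\xi^\top a(h)|\ge\sigma_*/2$. With probability at least $0.9$, every $h$ has $|\xi^\top a(h)|\le\sqrt{2R}\,\sigma(h)$. So, conditionally on the past, $\sigma(h_j)^2\ge\sigma_*^2/(8R)$ with probability at least $1/2$. With probability at least $1-e^{-L/8}\ge1-\epsilon/3$, this happens in at least $L/4$ rounds.

Suppose that $\sigma_*^2>8R$ at the end. Each round multiplies $\det M$ by $1+\sigma(h_j)^2$. So $\log\det M$ has grown by at least $(L/4)\log2>L/6$.

On the other hand, let $\widehat G$ be the Gram matrix of $a(h_1),\dots,a(h_L)$. Its eigenvalues are at most $L$. By Lemma B.2 and (10), all but $k$ of them are at most $3L\zeta$. So the growth is
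$$\log\det\Big(I+\frac{\widehat G}{30L\zeta}\Big)\le k\log\Big(1+\frac1{30\zeta}\Big)+\frac L{10}\le2kJ+\frac L{10}=\frac L6.$$
This is a contradiction. Hence for the final $M$ and every $h$,
$$8R\ge a(h)^\top M^{-1}a(h)=\min_b\Big\{\frac{\|a(h)-\sum_jb_ja(h_j)\|_2^2}{30L\zeta}+\|b\|_2^2\Big\}.$$
For the minimizing $b$, the empirical squared residual is at most $240RL\zeta$. The combination $h-\sum_jb_jh_j$ has weight at most $(1+\sqrt{8RL})^2\le18RL$. So by (10), passing to the population adds at most $18RL\zeta$. ∎

### B.3 Completing the proof

Let $g_c=\mathbb 1[g=c]$, and let $b_c$ be its vector from Lemma B.4. Since $4^J\zeta\le\delta$, inequality (8) gives
$$\|\psi(Y)g_c-b_c^\top F\|^2=O(RL\delta).$$
Inequality (9) and Lemma B.1 give
$$\|g_c-\psi(Y)g_c\|^2\le8t\,\mathcal D(g_c)+O(\delta).$$
Inequality (8) and Lemma B.2 give $\|b^\top F\|^2=O(L\delta)$ for all unit $b\in E$.

Write $\psi(z)=\sum_i\psi_iz^i$. For a simulated walk $X_0=x,\dots,X_{2T}$, the statistic $\sum_i\psi_ih_j(X_{it})$ is an unbiased estimate of $F_j(x)$ and is bounded by $3^J$. Let $\widetilde F(x)$ be its average over $\lceil9^J/\delta\rceil$ walks. Then $\mathbb E(b^\top(\widetilde F-F))^2\le L\delta\|b\|_2^2$ for every $b$. So the $(k+1)$-th eigenvalue of $\mathbb E\widetilde F\widetilde F^\top$ is $O(L\delta)$.

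With $2^{O(J)}\log(L/\epsilon)$ fresh samples, we estimate this matrix to within $L\delta$ in operator norm, with probability at least $1-\epsilon/3$. Let $V$ hold the top $k$ eigenvectors of the estimate, so that $f=V^\top\widetilde F$. For every $b$,
$$\mathbb E\big(b^\top(I-VV^\top)\widetilde F\big)^2=O(L\delta)\,\|b\|_2^2.$$

Let $B$ have columns $V^\top b_c$. Combining the bounds above,
$$\sum_c\mathbb E\big(g_c(x)-(B^\top f(x))_c\big)^2\le16t\sum_c\mathcal D(g_c)+O(rRL\delta)\le\frac{96\alpha}\lambda+\frac\epsilon2.$$
The last step uses $\sum_c\mathcal D(g_c)=\Pr[g(x)\ne g(x^+)]\le2\alpha$, the bound $t\le3/\lambda$, and a large enough $C$.

Whenever the probe disagrees with $g(x)$, the squared loss is at least $1/2$. Thus
$$\mathcal E(f,B)\le192\alpha/\lambda+\epsilon+\alpha\le200\alpha/\lambda+\epsilon.$$
The three failure events do not depend on the task. All sample sizes are polynomial because $2^{O(J)}=\mathrm{poly}(krR/\epsilon)$. ∎

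## Appendix C: Proof of Theorem 6.1

**The instance.** Take a 3-regular expander on $n$ vertices, with normalized spectral gap at least an absolute constant $\mu\in(0,1]$. Let $c=\mu/2$ and $\tau=\lambda/\mu\le1/2$. A *state* is a vertex together with a bit. Let $\mathcal K$ be the symmetric kernel that moves the vertex to a uniform neighbor with probability $\tau$ and independently flips the bit with probability $\alpha$.

Natural and augmented data form two disjoint sets of $N=2n^2$ names. Each set is identified with the pairs (state, index in $[n]$) by a secret, uniformly random bijection. Natural data are uniform. An augmentation applies $\mathcal K$ to the state and draws a fresh index. By symmetry, the posterior sampler does the same.

Let $y$ and $g$ be the bit, so that Assumption 3.2 holds. The nonzero eigenvalues of $P$ are those of $\mathcal K^2$. Hence $\gamma_3\le(1-\tau\mu)^2\le1-\lambda$.

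**The learner.** Let $D=\lfloor\frac12\log_2n\rfloor$. The learner takes $s$ points from each $q_b$ and marks them with $b$. It *accepts* if some sublist of at least $1.8s$ points has both of these properties:

- the vertices are pairwise at distance more than $D$ in the expander;
- the marks all equal $g$, or all equal $1-g$.

If it accepts, it returns $g$. Otherwise it returns the zero function.

Suppose the promise of Definition 3.4 holds, and couple each draw from $q_b$ with a draw from $p_b$. With probability at least $0.9$, at most $0.2s$ draws differ. A ball of radius $D$ has at most $3\sqrt n$ vertices. By Cauchy–Schwarz, its mass under $p_b$ is at most $\sqrt{3\Lambda}\,n^{-1/4}$. So the coupled draws are pairwise far apart except with probability $O(s^2\sqrt\Lambda\,n^{-1/4})=o(1)$. The learner then accepts and has advantage at least $0.98$, as required.

**An ideal experiment.** Let $M=N^{1/10}$. In the ideal experiment, every sampling call returns a uniform unused name, and the learner always rejects.

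Arrange the $O(M)$ names that occur into a forest. The roots are the fresh samples, the labeled examples, the test point, and any unseen names that the algorithm submits. They receive independent uniform states. The reply to an augmentation or posterior call is a child of the queried name, and its state is drawn from $\mathcal K$. Every node receives an independent uniform index.

By revealing the bijections lazily, we couple the real and ideal experiments until two indices coincide or the real learner accepts. The first event has probability $O(M^2/n)=o(1)$.

In the ideal experiment, the algorithm's view depends on the states only through the bits of the labeled roots. So its error is at least $1/2$. Condition on this view and on the algorithm's coins, which fixes the forest and the submitted lists. It remains to show that the probability that any list would be accepted is $o(1)$.

**Case (i).** Let $\ell=\lfloor D/(20\tau)\rfloor$. For large $C$ we have $\alpha\ell\ge2$. Two nodes at forest distance at most $2\ell$ have vertices more than $D$ apart with probability at most
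$$\Pr[\mathrm{Bin}(2\ell,\tau)>D]\le(e/10)^D=O(n^{-0.9}).$$
By a union bound, except with probability $o(1)$, any sublist that causes acceptance is *spread*, meaning that its nodes are pairwise at forest distance more than $2\ell$.

Fix a spread sublist and reveal its bits in order of depth.

- For a node of depth at least $\ell$, the last $\ell$ edges of its root path lie on the root path of no earlier node. Otherwise the two nodes would be within distance $2\ell$. So its bit takes any given value with conditional probability at most $\frac12(1+(1-2\alpha)^\ell)\le0.51$.
- A node of depth less than $\ell$ is the first one revealed in its tree. Its bit is uniform unless the root is labeled, which happens for at most $s/10$ such nodes.

So the marks all equal $g$, or all equal $1-g$, with probability at most $2\cdot0.51^{1.7s}$. A list has at most $2^{0.94s}$ sublists of size at least $1.8s$. Hence it contains such a spread sublist with probability at most $2^{1-0.7s}\le2N^{-0.7}$. A union bound over at most $M$ lists finishes this case.

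**Case (ii).** Without the posterior sampler, every tree has depth at most one. Two nodes in the same tree then have vertices at distance at most $2\le D$. So a sublist that causes acceptance has at most one node in each tree. All but $s/10$ of its bits are independent and uniform, whatever the value of $\alpha$. The same union bound applies. ∎
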